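\documentclass[pra,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\su}{\setminus u}
\newcommand{\lc}{\mathcal{L}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\begin{document}

\title{Learning from metastable samples needs only a gradient bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markov chain caught in a metastable state can produce samples that look nothing like its stationary distribution. Jayakumar, Lokhov, Misra and Vuffray showed that the stationary model can be learned from them all the same: approximate detailed balance makes the single-variable conditionals nearly correct, and the pseudo-likelihood estimator then recovers the couplings of an Ising model. We give a short, self-contained proof, with better constants. The statement about conditionals is one application of Jensen's inequality. The learning guarantee follows from a deterministic inequality: for any data set, if the pseudo-likelihood gradient at the true parameters is small at every site, then every estimated coupling is accurate. This removes the probabilistic analysis of curvature, which was the larger part of the original proof.
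\end{abstract}

\maketitle

\section{Introduction}

Data in statistical physics often come from a stochastic dynamics that has not reached equilibrium. At low temperature the dynamics may spend a whole experiment in one phase, and the law $\nu$ of the recorded configurations may have almost no overlap with the stationary law $\mu$. Jayakumar, Lokhov, Misra and Vuffray~\cite{JLMV} proved that this does not prevent learning. If $\nu$ nearly satisfies detailed balance, its single-variable conditionals are close on average to those of $\mu$. The pseudo-likelihood (PL) estimator~\cite{Besag} then recovers the couplings of an $n$-spin Ising model, up to a small bias, from $O(\log n)$ samples of $\nu$. How much does one need to know about $\nu$ to prove this?

The usual analysis of a convex estimator asks for two things~\cite{NRWY}. The gradient of the loss should be small at the true parameters, and the loss should be curved around them. Curvature takes most of the work, since one must show that the samples vary enough in whichever direction the estimator errs. For a chain confined to a small part of the state space, this is exactly what is in doubt.

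We show that here the second requirement follows from the first. PL solves one regression at each site. The curvature that the regression at $u$ needs in order to determine the coupling to $v$ is supplied by the \emph{gradient of the regression at $v$}.

\subsection{Prior work and motivation}

The standard analyses of Ising learning bound the curvature under the data distribution, using the fact that a spin stays random when all others are fixed. A separate argument then connects the distribution to the sample. This can be concentration of the empirical covariances~\cite{VMLC,LVMC}, a martingale bound for an online learner~\cite{KM}, or a uniform generalization bound~\cite{WSD}.

Reference~\cite{JLMV} adapts this plan to metastable samples, and we know of no shorter proof of its result in the literature. After comparing conditionals, it uses six lemmas. Two concern the gradient. The other four concern curvature: Taylor bounds for the logistic loss, a comparison of conditional variances under $\nu$ and $\mu$, a lower bound by the law of total variance, and concentration of the Taylor remainder. We keep the gradient estimate of Ref.~\cite{JLMV} and replace the other four lemmas by one pointwise inequality.

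Two further ideas are borrowed. Describing a slowly evolving distribution by the increments of its density $\nu/\mu$ is the viewpoint of Liu et al.~\cite{LMRRW}, who also compare conditionals, under an entropic notion of local stationarity. Isolating one regression coefficient by means of the residual of the corresponding covariate is the idea behind the debiased lasso~\cite{ZZ,GBRD}. Our observation is that for an Ising spin this residual always has the sign of the spin and is bounded away from zero, so that it certifies curvature with no further probabilistic input.

Recent papers learn quantum Hamiltonians from metastable states~\cite{Bergamaschi,WYC,Yang}. They use other estimators and assume a lattice geometry, so they do not contain the results considered here. The gradient entries that we use are classical instances of the stationarity tests of Ref.~\cite{Bergamaschi}. Their vanishing in equilibrium is Callen's identity~\cite{Callen}.

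\subsection{Extended summary of results}

Informally, the argument reads as follows.

\emph{Approximate detailed balance makes the conditionals nearly correct. Nearly correct conditionals make the PL gradient small at every site. On any data set where the gradient is small at every site, PL finds the couplings.}

We number the theorems as in Ref.~\cite{JLMV}. Its main result consists of Theorem~\ref{thm:cond}, on conditionals, and the learning guarantee built on it, Theorem~\ref{thm:couplings}. We prove the first exactly as stated there. We prove the second for the same estimator, with a smaller bias and with fewer samples than the original argument requires. The new step is Lemma~\ref{lem:det}. The complete proof is Appendices~\ref{app:cond} and~\ref{app:couplings}, and the only result it quotes is Hoeffding's inequality, used once.

The companion results on test error, structure and magnetic fields take a few lines each and are proved in Appendix~\ref{app:rest}. Three of the bounds printed in Ref.~\cite{JLMV} fail in extreme parameter ranges. Our statements correct them, and Appendix~\ref{app:examples} shows that the corrections are needed.

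\section{Definition of metastability}

Configurations are vectors $\sigma\in Q^n$ over a finite alphabet $Q$. We write $\sigma_{\su}$ for the variables other than $\sigma_u$, and $\sigma_{u\to q}$ for $\sigma$ with its $u$-th entry set to $q$. The total variation distance is $|p-p'|_{TV}=\frac12\sum_x|p(x)-p'(x)|$.

Throughout, $\mu$ is a positive distribution on $Q^n$, and $P$ is a Markov chain in detailed balance with it:
\begin{equation}\label{eq:db}
P(\sigma'|\sigma)\mu(\sigma)=P(\sigma|\sigma')\mu(\sigma').
\end{equation}

\begin{definition}[Strong metastability~\cite{JLMV}]
A distribution $\nu$ is $\eta$-strongly metastable for $P$ if
\begin{equation}\label{eq:strong}
\frac12\sum_{\sigma,\sigma'}\big|P(\sigma'|\sigma)\nu(\sigma)-P(\sigma|\sigma')\nu(\sigma')\big|\le\eta .
\end{equation}
\end{definition}

The distribution $\nu$ need not be positive. The basic example in Ref.~\cite{JLMV} is $\mu$ conditioned on a set $A$. The left side of \eqref{eq:strong} is then the probability of leaving $A$ in one step, which can be exponentially small in $n$.

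\section{Learning from metastable distributions}

For \eqref{eq:strong} to say anything about a variable, the chain has to update that variable.

\begin{condition}[Single-variable moves]\label{cond:flip}
There is $\omega_P>0$ such that $P(\sigma_{u\to q}|\sigma)\ge\omega_P\,\mu(q|\sigma_{\su})$ for all $\sigma$, all $u\in[n]$ and all $q\ne\sigma_u$.
\end{condition}

Glauber dynamics has $\omega_P=1/n$. From now on $P$ satisfies Condition~\ref{cond:flip}, and $\nu$ is $\eta$-strongly metastable for $P$.

\begin{theorem}[Closeness of conditionals]\label{thm:cond}
Let $\tau_u=\Ex_{\sigma\sim\nu}\big|\nu(\cdot|\sigma_{\su})-\mu(\cdot|\sigma_{\su})\big|_{TV}$. Then
\begin{equation}
\sum_{u=1}^n\tau_u\le\frac{\eta}{\omega_P}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:cond}. In terms of the density $f=\nu/\mu$, the hypothesis bounds the average increment of $f$ along a move, and the conclusion bounds the distance from $f$ to its single-site averages. Jensen's inequality leads from one to the other. The ingredients are those of Ref.~\cite{JLMV}, but working with $f$ removes the algebra with products of conditionals.

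\subsection{Test error for general alphabets}

Consider a family of models $p(\sigma;\theta)\propto e^{E(\sigma,\theta)}$, $\theta\in\Theta$, containing $\mu=p(\cdot\,;\theta^*)$. The PL loss at site $u$ is $\lc_u(\theta,\sigma)=-\log p(\sigma_u|\sigma_{\su};\theta)$.

\begin{condition}[Bounded interactions]\label{cond:gamma}
There is $\gamma>0$ such that $|E(\sigma,\theta)-E(\sigma_{u\to q},\theta)|\le2\gamma$ for all $\theta\in\Theta$ and all $\sigma,u,q$.
\end{condition}

\begin{theorem}[Test error]\label{thm:test}
Assume Condition~\ref{cond:gamma} and fix $U\subseteq[n]$. Let $\sigma^{(1)},\dots,\sigma^{(M')}$ be independent samples of $\nu$, and let $\hat\theta\in\Theta$ be independent of them. With probability at least $1-\delta$,
\begin{equation}
\frac1{M'}\sum_{t=1}^{M'}\sum_{u\in U}\Big(\lc_u(\theta^*,\sigma^{(t)})-\lc_u(\hat\theta,\sigma^{(t)})\Big)
\le\frac{4\gamma\eta}{\omega_P}+8\gamma|U|\sqrt{\frac{\log(1/\delta)}{2M'}} .
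\end{equation}
\end{theorem}

So no model in the family has a much smaller PL loss on metastable data than the true one. The coefficient $4\gamma$ of the bias replaces $2(1+(|Q|-1)e^{2\gamma})$ in Ref.~\cite{JLMV}. The sampling term printed there has no dependence on the number of sites, but some dependence is necessary (Appendix~\ref{app:examples}).

\subsection{Parameter learning for Ising models}

Now let $Q=\{-1,1\}$ and
\begin{equation}
\mu(\sigma)\propto\exp\Big(\sum_{1\le u<v\le n}\theta^*_{uv}\sigma_u\sigma_v+\sum_{u=1}^n\theta^*_{u0}\sigma_u\Big),\qquad \theta^*_{vu}=\theta^*_{uv}.
\end{equation}
We treat the magnetic field $\theta^*_{u0}$ as a coupling to a constant spin $\sigma_0=1$. The indices $u,v$ range over $[n]$, the index $k$ ranges over $\{0,1,\dots,n\}$, and $\theta_u=(\theta_{uk})_{k\ne u}$. For the true model, Condition~\ref{cond:gamma} says that $\|\theta^*_u\|_1\le\gamma$ for all $u$, and we assume this from here on.

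Write $\avg{\cdot}$ for the average over a data set of $M$ configurations. The PL estimate at site $u$ is any
\begin{equation}\label{eq:PL}
\hat\theta_u\in\underset{\|\theta_u\|_1\le\gamma}{\operatorname{argmin}}\ \Big\langle\log\Big(1+\exp\Big(-2\sigma_u\sum_{k\ne u}\theta_{uk}\sigma_k\Big)\Big)\Big\rangle .
\end{equation}

\begin{theorem}[Learning the couplings]\label{thm:couplings}
Let $\varepsilon>0$ and $0<\delta<1$. Suppose the data are $M\ge2^7e^{8\gamma}\gamma^2\varepsilon^{-4}\log(2n^2/\delta)$ independent samples of $\nu$. With probability at least $1-\delta$,
\begin{equation}
\max_{u\ne v}|\hat\theta_{uv}-\theta^*_{uv}|\le\varepsilon+2e^{2\gamma}\sqrt{\frac{2\gamma\eta}{\omega_P}} .
\end{equation}
\end{theorem}

Reference~\cite{JLMV} states this with the larger bias $4e^{2\gamma}\sqrt{(1+\gamma)\eta/\omega_P}$ and with $M=\lceil2^{10}e^{8\gamma}\gamma^4\varepsilon^{-4}\log(8n/\delta)\rceil$. Since $\log(2n^2/\delta)<2\log(8n/\delta)$, Theorem~\ref{thm:couplings} implies that statement for every $\gamma\ge1/2$. The original proof tacitly takes $\gamma\ge1$ when it chooses $M$, and the printed statement is false as $\gamma\to0$ (Appendix~\ref{app:examples}). Theorem~\ref{thm:couplings} holds for all $\gamma>0$.

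The proof uses only one number computed from the data. Define
\begin{equation}\label{eq:lambda}
h_u=\sum_{k\ne u}\theta^*_{uk}\sigma_k,\qquad
r_u=\sigma_u-\tanh h_u,\qquad
\lambda=\max_{u}\,\max_{k\ne u}\big|\avg{r_u\sigma_k}\big| .
\end{equation}
Since $\tanh h_u=\Ex_\mu[\sigma_u|\sigma_{\su}]$, the residual $r_u$ is the error of the true model in predicting $\sigma_u$. The numbers $-\avg{r_u\sigma_k}$ are the entries of the gradient of the loss \eqref{eq:PL} at $\theta^*_u$.

\begin{lemma}[Small gradients suffice]\label{lem:det}
For every data set and all $u\ne v$,
\begin{equation}
|\hat\theta_{uv}-\theta^*_{uv}|\le2e^{2\gamma}\sqrt{\gamma\lambda}.
\end{equation}
\end{lemma}

The reason is that $r_v$ singles out the spin $v$. Its empirical correlation with any other spin is at most $\lambda$ in absolute value, whereas $\sigma_vr_v\ge1-\tanh\gamma$ in \emph{every} configuration. An error in the coefficient of $\sigma_v$ therefore cannot be cancelled by errors in the other coefficients. The lemma and the theorem are proved in Appendix~\ref{app:couplings}.

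Accurate couplings give the interaction graph, and a second fit gives the fields.

\begin{theorem}[Learning the graph]\label{thm:graph}
Suppose every nonzero coupling has $|\theta^*_{uv}|>\alpha$, where $\alpha>8e^{2\gamma}\sqrt{2\gamma\eta/\omega_P}$. Take $M\ge2^{15}e^{8\gamma}\gamma^2\alpha^{-4}\log(2n^2/\delta)$ independent samples of $\nu$. With probability at least $1-\delta$, the pairs with $\max(|\hat\theta_{uv}|,|\hat\theta_{vu}|)>\alpha/2$ are exactly those with $\theta^*_{uv}\ne0$.
\end{theorem}

\begin{theorem}[Learning the fields]\label{thm:fields}
Take $M$ independent samples of $\nu$, and suppose $|\theta^*_{u0}|\le h_{\max}$. In the loss \eqref{eq:PL}, freeze the couplings at values $\tilde\theta_{uv}$ with $\sum_{v\ne u}|\tilde\theta_{uv}-\theta^*_{uv}|\le\xi$. Let $\tilde\theta_{u0}$ minimize the resulting function over $[-h_{\max},h_{\max}]$. With probability at least $1-\delta$,
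\begin{equation}
|\tilde\theta_{u0}-\theta^*_{u0}|\le\xi+\cosh^2(\gamma+h_{\max})\left(\frac{2\eta}{\omega_P}+\sqrt{\frac{8\log(2n^2/\delta)}{M}}\right).
\end{equation}
\end{theorem}

If the graph is known and has maximum degree $d$, and each coupling is known to within $\varepsilon$, one can take $\xi=d\varepsilon$.

\section{Discussion}

The proof separates the dynamics from the estimator. Metastability and independence serve only to bound $n^2$ averages of fixed bounded functions, and everything after that is deterministic. This also avoids a difficulty in Ref.~\cite{JLMV}. There, concentration of the curvature is proved for a fixed error vector and then applied to $\hat\theta_u-\theta^*_u$, which depends on the samples. That step calls for a uniform bound, and here it does not arise.

Other kinds of data need only a new bound on $\lambda$. For example, the proof of Theorem~\ref{thm:couplings} is unchanged if the independent samples come from different $\eta$-strongly metastable distributions. If an adversary then replaces a fraction $\rho$ of them, $\lambda$ grows by at most $4\rho$, and the error bound grows by at most $4e^{2\gamma}\sqrt{\gamma\rho}$. It would be interesting to find an equally short form of Lemma~\ref{lem:det} for larger alphabets and higher-order interactions.

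\begin{thebibliography}{99}

\bibitem{JLMV} A.~Jayakumar, A.~Y. Lokhov, S.~Misra and M.~Vuffray, Discrete distributions are learnable from metastable samples, arXiv:2410.13800.

\bibitem{Besag} J.~Besag, Statistical analysis of non-lattice data, The Statistician \textbf{24}, 179 (1975).

\bibitem{NRWY} S.~Negahban, P.~Ravikumar, M.~J. Wainwright and B.~Yu, A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers, Statist. Sci. \textbf{27}, 538 (2012).

\bibitem{VMLC} M.~Vuffray, S.~Misra, A.~Y. Lokhov and M.~Chertkov, Interaction screening: Efficient and sample-optimal learning of Ising models, NeurIPS (2016), arXiv:1605.07252.

\bibitem{LVMC} A.~Y. Lokhov, M.~Vuffray, S.~Misra and M.~Chertkov, Optimal structure and parameter learning of Ising models, Sci. Adv. \textbf{4}, e1700791 (2018).

\bibitem{KM} A.~Klivans and R.~Meka, Learning graphical models using multiplicative weights, FOCS (2017).

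\bibitem{WSD} S.~Wu, S.~Sanghavi and A.~G. Dimakis, Sparse logistic regression learns all discrete pairwise graphical models, NeurIPS (2019), arXiv:1810.11905.

\bibitem{LMRRW} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman and D.~X. Wu, Locally stationary distributions: A framework for analyzing slow-mixing Markov chains, arXiv:2405.20849.

\bibitem{ZZ} C.-H. Zhang and S.~S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, J. R. Stat. Soc. B \textbf{76}, 217 (2014).

\bibitem{GBRD} S.~van de Geer, P.~B\"uhlmann, Y.~Ritov and R.~Dezeure, On asymptotically optimal confidence regions and tests for high-dimensional models, Ann. Statist. \textbf{42}, 1166 (2014).

\bibitem{Bergamaschi} T.~Bergamaschi, The stationarity test: a framework for learning quantum many-body systems from their thermal states, arXiv:2610.01074.

\bibitem{WYC} B.~Wang, Q.~Ye and C.-F. Chen, Efficient learning of quantum interactions from thermal metastable states, arXiv:2610.01538.

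\bibitem{Yang} T.~H. Yang, Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test, arXiv:2611.01520.

\bibitem{Callen} H.~B. Callen, A note on Green functions and the Ising model, Phys. Lett. \textbf{4}, 161 (1963).

\bibitem{Hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:cond}}\label{app:cond}

\begin{proof}
Let $f=\nu/\mu$. Its conditional mean is $\Ex_\mu[f|\sigma_{\su}]=\nu(\sigma_{\su})/\mu(\sigma_{\su})$, so
\[
2\tau_u=\sum_\sigma\big|\nu(\sigma)-\nu(\sigma_{\su})\mu(\sigma_u|\sigma_{\su})\big|=\Ex_\mu\big|f-\Ex_\mu[f|\sigma_{\su}]\big| .
\]
Jensen's inequality and then Condition~\ref{cond:flip} give
\begin{align*}
2\sum_u\tau_u
&\le\sum_\sigma\mu(\sigma)\sum_u\sum_{q\ne\sigma_u}\mu(q|\sigma_{\su})\,|f(\sigma)-f(\sigma_{u\to q})|\\
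&\le\frac1{\omega_P}\sum_{\sigma,\sigma'}\mu(\sigma)P(\sigma'|\sigma)\,|f(\sigma)-f(\sigma')| .
\end{align*}
By \eqref{eq:db}, the last sum is the sum in \eqref{eq:strong}, which is at most $2\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:couplings}}\label{app:couplings}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Fix $u\ne v$ and let $\Delta=\hat\theta_u-\theta^*_u$, so that $\|\Delta\|_1\le2\gamma$. Write the error in the local field as
\[
D=\sum_{k\ne u}\Delta_k\sigma_k=\Delta_v\sigma_v+R,\qquad R=\sum_{k\ne u,v}\Delta_k\sigma_k .
\]
The derivative of $x\mapsto\log(1+e^{-2\sigma_ux})$ is $\tanh x-\sigma_u$. Moving from $\hat\theta_u$ towards $\theta^*_u$ stays in the $\ell_1$ ball and so cannot lower the loss. Hence $\avg{(\tanh(h_u+D)-\sigma_u)D}\le0$, which gives
\begin{equation}\label{eq:upper}
\avg{\big(\tanh(h_u+D)-\tanh h_u\big)D}\le\avg{r_uD}\le2\gamma\lambda .
\end{equation}

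Put $c=1-\tanh\gamma=2/(1+e^{2\gamma})$. The numbers $h_u$, $h_u+D$ and $h_v$ lie in $[-\gamma,\gamma]$. On that interval the slope of $\tanh$ is at least $1-\tanh^2\gamma=c(2-c)$. Also $\sigma_vr_v=1-\sigma_v\tanh h_v$ lies in $[c,2-c]$, and $D^2\ge\Delta_v^2+2\Delta_v\sigma_vR$. So in every configuration
\begin{equation}\label{eq:pointwise}
\big(\tanh(h_u+D)-\tanh h_u\big)D\ \ge\ c(2-c)D^2\ \ge\ c\,\sigma_vr_v\,D^2\ \ge\ c^2\Delta_v^2+2c\,\Delta_v\,r_vR .
\end{equation}
Since $R$ has no term in $\sigma_v$, the definition of $\lambda$ at the site $v$ gives
\[
|\Delta_v\avg{r_vR}|\le|\Delta_v|\,(2\gamma-|\Delta_v|)\,\lambda\le\gamma^2\lambda .
\]
Averaging \eqref{eq:pointwise} over the data and using \eqref{eq:upper}, we get $c^2\Delta_v^2\le2\gamma\lambda(1+c\gamma)$. The lemma follows because $c\gamma\le1$ and $1/c\le e^{2\gamma}$.
\end{proof}

Hoeffding's inequality~\cite{Hoeffding} states that the average of $M$ independent random variables, each with values in an interval of length $b$, exceeds its expectation by more than $t>0$ with probability at most $e^{-2Mt^2/b^2}$.

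\begin{proof}[Proof of Theorem~\ref{thm:couplings}]
For $k\ne u$, condition on $\sigma_{\su}$ and apply Theorem~\ref{thm:cond}:
\[
\big|\Ex_\nu[r_u\sigma_k]\big|\le\Ex_\nu\big|\Ex_\nu[\sigma_u|\sigma_{\su}]-\Ex_\mu[\sigma_u|\sigma_{\su}]\big|=2\tau_u\le\frac{2\eta}{\omega_P}.
\]
The $2n^2$ functions $\pm r_u\sigma_k$ take values in $[-2,2]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:grad}
\lambda\le\frac{2\eta}{\omega_P}+\sqrt{\frac{8\log(2n^2/\delta)}{M}} .
\end{equation}
For the stated $M$, the last term is at most $\varepsilon^2/(4\gamma e^{4\gamma})$. Insert this in Lemma~\ref{lem:det} and use $\sqrt{x+y}\le\sqrt x+\sqrt y$.
\end{proof}

\section{Proofs of the companion results}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Condition on $\hat\theta$ and let
\[
g_u(\sigma)=\lc_u(\theta^*,\sigma)-\lc_u(\hat\theta,\sigma)=\log\frac{p(\sigma_u|\sigma_{\su};\hat\theta)}{\mu(\sigma_u|\sigma_{\su})}.
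\]
For fixed $\sigma_{\su}$, this differs from $E(\sigma,\hat\theta)-E(\sigma,\theta^*)$ by a constant, so its values lie in an interval of length $4\gamma$. The interval contains $0$ because both conditionals sum to one, and hence $|g_u|\le4\gamma$.

The mean of $g_u$ under $\mu(\cdot|\sigma_{\su})$ is minus a Kullback--Leibler divergence, so it is at most $0$. Its mean under $\nu(\cdot|\sigma_{\su})$ is therefore at most $4\gamma\,|\nu(\cdot|\sigma_{\su})-\mu(\cdot|\sigma_{\su})|_{TV}$. By Theorem~\ref{thm:cond}, $\Ex_\nu\sum_{u\in U}g_u\le4\gamma\eta/\omega_P$. Now apply Hoeffding's inequality with $b=8\gamma|U|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
By Theorem~\ref{thm:couplings} with $\varepsilon=\alpha/4$, every coupling is estimated to within $\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
Let $s=|\tilde\theta_{u0}-\theta^*_{u0}|-\xi$. There is nothing to prove unless $s>0$. We treat $\tilde\theta_{u0}>\theta^*_{u0}$, the other case being symmetric. The fitted local field $\tilde h=\sum_{k\ne u}\tilde\theta_{uk}\sigma_k$ is then at least $h_u+s$ in every configuration. Decreasing $\tilde\theta_{u0}$ is feasible and cannot lower the loss, so $\langle\tanh\tilde h\rangle\le\avg{\sigma_u}$. Therefore
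\[
\avg{\tanh(h_u+s)-\tanh h_u}\le\avg{r_u}\le\lambda .
\]
Since $\theta^*_{u0}+s$ lies between $\theta^*_{u0}$ and $\tilde\theta_{u0}$, both $h_u$ and $h_u+s$ have absolute value at most $\gamma+h_{\max}$. The left side is thus at least $s/\cosh^2(\gamma+h_{\max})$. The bound \eqref{eq:grad}, which holds for any $M$, completes the proof.
\end{proof}

\section{Differences from the statements printed in the source}\label{app:examples}

The following examples are not used in any proof. They explain where our statements have to differ from those of Ref.~\cite{JLMV}. In all of them $\nu=\mu$, so $\eta=0$.

\paragraph*{Small $\gamma$ in Theorem~\ref{thm:couplings}.}
Take two spins with no fields and $\theta^*_{12}=\pm\gamma$, and set $\varepsilon=\gamma/2$ and $\delta=1/4$. The printed sample size is $\lceil2^{14}e^{8\gamma}\log64\rceil$, which stays bounded as $\gamma\to0$. The laws of the data under the two models then converge to each other in total variation. So no estimator finds the sign of $\theta^*_{12}$ with probability $3/4$ under both.

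\paragraph*{The number of sites in Theorem~\ref{thm:test}.}
For $|Q|=2$ and $U=[n]$, the printed sampling term is $2\gamma\sqrt{\log(1/\delta)/(2M')}$. Let $\mu$ be uniform, and let $\Theta$ contain one other model, a uniform field $\gamma=n^{-1/2}$. On one sample, the loss of $\mu$ minus the loss of the other model is $\gamma\sum_u\sigma_u-n\log\cosh\gamma$. This tends in law to a Gaussian of mean $-1/2$ and variance $1$. With one training sample and one test sample, there is thus a probability bounded away from zero that PL selects the field and the test difference exceeds $1$. For every fixed $\delta$, the printed bound tends to $0$.

\paragraph*{The dependence on $\gamma$ in Theorem~\ref{thm:fields}.}
The printed guarantee for the fields does not involve $\gamma$. Take two spins with a known coupling $J$ and with fields $(1,-1)$ or $(-1,1)$. As $J\to\infty$, both models converge to the uniform distribution on the two aligned configurations. No sample size independent of $J$ distinguishes them.

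\end{document}
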